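# Adversarial Bandits with Finite Replenishable Knapsacks: the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with replenishable knapsacks, an arm may consume resources, restore them, or convert one into another. When no supply is guaranteed, the known competitive ratio for adversarial inputs is $T/B$, where $T$ is the horizon and $B$ the budget. The case of negative rewards, which arises whenever restocking must be paid for, was left open. We determine the optimal ratio against the best fixed feasible distribution, for $K$ arms and $m$ knapsacks of size $B$. For budgets polynomially above $\sqrt{KT}$ and below $T/K^2$, it is $\Theta(\log T+\sqrt{K\log m\log T})$ with non-negative rewards and $\Theta(\sqrt K\log T)$ with rewards of either sign. Our algorithm uses bandit feedback, never lets a stock become negative, and needs no Slater condition. The lower bounds hold even if the learner sees each input before acting. We conclude with applications to inventory management and bilateral trade.

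## 1 Introduction

We consider a learner who pulls one of $K$ arms in each of $T$ rounds. The arm yields a reward and changes the stocks of $m$ resources, which must stay non-negative. An adversary chooses all outcomes, and the learner sees only those of the arm it pulls.

When resources can only be consumed, this is the *bandits with knapsacks* (BwK) problem [1]. Adversarial inputs rule out sublinear regret, so performance is measured by the competitive ratio against the best fixed distribution over arms. Immorlica et al. [10] showed that this ratio is $\Theta(\log T)$ for constant $m$, and Kesselheim and Singla [12] obtained $O(\log m\log T)$ for $m\ge2$. Neither bound depends on $K$.

Kumar and Kleinberg [13] introduced replenishment under stochastic inputs. Bernasconi, Castiglioni, Celli and Fusco [2] gave the first adversarial guarantee, together with $\tilde O(\sqrt T)$ stochastic regret. Their ratio, against an unconstrained baseline, is $(1+\beta)/(B/T+\beta)$. Here $\beta$ is a rate at which a known action refills every resource in every round. Chiefari et al. [7] obtain the same ratio when inputs are seen before acting, and Yang et al. [18] study exogenous replenishment with a cap on the stock.

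Two questions remain. Without a guaranteed supply the ratio above is $T/B$, so does anything like the logarithmic theory of BwK survive replenishment? And what can be guaranteed when restocking costs money? The second question is the open problem of [2]. A multiplicative guarantee does not survive a translation of the rewards, so negative rewards cannot be normalized away.

**Contributions.** We answer both questions for knapsacks that hold $B$ units and start full. This model coincides with BwK when all costs are non-negative. Fix $\omega>0$, and let $m\le T$ and $\sqrt K\,T^{1/2+\omega}\le B\le T^{1-\omega}/K^2$. The optimal competitive ratio is as follows (Corollary 1).

| | $m=1$ | $m\ge2$ |
|---|---|---|
| Non-negative rewards | $\Theta(\log T)$ | $\Theta\big(\log T+\sqrt{K\log m\log T}\big)$ |
| Rewards of either sign | $\Theta(\sqrt K\log T)$ | $\Theta(\sqrt K\log T)$ |

The ratio is therefore logarithmic in $T$ under arbitrary purchases and conversions. Unlike in BwK, it grows as $\sqrt K$ as soon as a resource can be traded, either for another resource or for reward. For signed rewards we also determine the role of storage. With initial budget $B$ and capacity $C\ge B$, the optimal ratio is $\Theta\big(\tfrac CB\sqrt K\log T\big)$ (Theorems 1 and 3). In particular, a logarithmic ratio is impossible with unlimited storage.

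The closest technical precedent is the work of Braverman et al. [5]. Under full feedback, they obtain additive regret $O((D+\sqrt T)\sqrt{\log F})$ against $F$ experts whose spending stays within $D$ of a schedule. They assume non-negative costs and a bounded reward-to-cost ratio. Their potential measures reward and spending against the same mixture of experts, and optimizes that mixture jointly with a price. Ours has the same structure, and our $\sqrt K$ is the analogue of their $\sqrt{\log F}$. Comparators that are feasible over windows appear earlier in [14, 17], and our lower bounds build on the random-walk prices of [4].

In our setting no bound on the value of a resource is available, and we deal with this in two ways. For signed rewards, the weight of the reward is itself a dual variable, kept stable by a variance inequality for log-concave measures (Section 5.1). For non-negative rewards, we compress the $m$ resources into one scalar and restart the learner as this scalar moves, at a cost per restart that has no $\log T$ volume term (Section 5.2).

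## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x[a]$ for a coordinate of $x$. Logarithms are natural. The simplex over $[K]$ is $\Delta$, and $\mu$ is the uniform probability measure on it. Arms are identified with vertices of $\Delta$, and functions of arms are extended linearly.

### 2.1 Basic set-up

There are $K\ge2$ arms and $m\ge1$ resources. An oblivious adversary fixes rewards $f_t:[K]\to[-1,1]$ and costs $c_t:[K]\to[-1,1]^m$ for $t\in[T]$. In round $t$ the learner pulls $a_t$ and observes $f_t(a_t)$ and $c_t(a_t)$. Given an initial budget $B$ and a capacity $C$ with $1\le B\le C\le T$, the stocks evolve as
$$B_{1,i}=B,\qquad B_{t+1,i}=\min\{C,\;B_{t,i}-c_{t,i}(a_t)\}.\tag{1}$$
They must remain non-negative with probability one.

**Assumption 1.** There is a known *void arm* $\varnothing\in[K]$ with $f_t(\varnothing)\ge0$ and $c_{t,i}(\varnothing)\le0$ for all $t$ and $i$.

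Doing nothing satisfies this assumption. Paid restocking is an ordinary arm, with negative reward and negative cost.

### 2.2 Baseline

A mixture $x\in\Delta$ is *feasible up to $\tau$* if recursion (1), run with costs $c_t(x)$, stays non-negative through round $\tau$. Unrolling (1) gives an equivalent condition: for each resource, the cost of $x$ is at most $B$ on every prefix of $[\tau]$ and at most $C$ on every interval in $[\tau]$. We set
$$\mathrm{OPT}_\tau=\max\Big\{\sum_{t\le\tau}f_t(x):\ x\text{ is feasible up to }\tau\Big\}.$$

Our upper bounds compare the learner's reward up to $\tau$ with $\mathrm{OPT}_\tau$, for all $\tau$ at once. With non-negative rewards, the final reward then competes with $\max_\tau \mathrm{OPT}_\tau$. This is the usual baseline of a fixed distribution played until depletion [10, 12]. Our lower bounds use only $\mathrm{OPT}_T$.

The unconstrained baseline of [2] is too strong here. A single arm with reward and cost $1$ forces ratio $T/B$ against it, even offline.

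### 2.3 Log-concave measures

We use two published facts. Let $X$ have a log-concave density $\varphi$ on a $d$-dimensional affine space.

**Fact 1** ([9]). $\operatorname{Var}(\log\varphi(X))\le d$.

**Fact 2** ([11, 16]). If $Y$ is affine and non-negative on the support of $\varphi$, then $\mathbb E[Y(X)^2]\le2(\mathbb E\,Y(X))^2$.

## 3 Primal-dual template

Fix $\delta\in(0,1)$ and let
$$L=\log(5mKT^2/\delta),\qquad S=L\sqrt{KT}.$$
In Sections 3–5 we assume $B\ge1600\,S$. Constants are not optimized. The template has three regimes, each with a target ratio $R$ and a scale $\gamma$.

| Regime | Inputs | $R$ | $\gamma$ |
|---|---|---|---|
| I | signed rewards | $\sqrt K\,L$ | $\sqrt K$ |
| II | $f_t\ge0$ | $L+\sqrt{KL\log(1+m)}$ | $\sqrt{KL/\log(1+m)}$ |
| III | $f_t\ge0$ and $m=1$ | $L$ | $K$ |

The remaining parameters are
$$\alpha=\frac{B}{200RC},\quad D=2\alpha C,\quad \varepsilon=\frac R{\sqrt{KT}},\quad \mathcal E=\frac{4S}R,\quad \theta=\frac\gamma D,\quad \eta_0=\frac\gamma{\mathcal E},\quad \Lambda=12\gamma^2,\quad M=\gamma R.$$
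Since $T\ge1600S$, we have $K\le T$ and $14\le L\le R\le2KL\le\sqrt{KT}$. Consequently,
$$D\ge4\mathcal E,\quad 1\le\mathcal E\le S,\quad \varepsilon\ge\tfrac1T,\quad \theta\le\eta_0\le\gamma,\quad \sqrt K\le\gamma\le KL,\quad M\ge\max\{KL,\gamma L\}.\tag{2}$$

**Estimates.** Each round is *active* with probability $\alpha$, independently. Let $N_t$ be the number of active rounds up to $t$. In an active round the learner draws $a_t$ from a distribution $p_t$ and forms the implicit-exploration estimates of Neu [15]:
$$Y_t(x)=\frac{x[a_t]}{p_t[a_t]+\varepsilon},\qquad \hat f_t(x)=1-(1-f_t(a_t))Y_t(x),\qquad \hat c_{t,i}(x)=(1+c_{t,i}(a_t))Y_t(x)-1.$$
In the other rounds it plays $\varnothing$ and sets $\hat f_t=0$ and $\hat c_t=0$. For an interval $I$, let $\hat A(I)=\sum_{t\in I}\hat f_t(p_t)$.

**Deficits.** The *deficit* of a mixture and the set of *surviving* mixtures are
$$Q_{t,i}(x)=\max_{0\le s\le t}\sum_{r=s+1}^t\hat c_{r,i}(x),\qquad X_t=\{x\in\Delta:\ Q_{s,i}(x)\le D\text{ for all }s\le t,\ i\in[m]\}.$$
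Each $Q_{t,i}$ is convex and non-negative, so $X_t$ is convex. The learner's own deficit, shifted by one, is
$$q_{0,i}=-1,\qquad q_{t,i}=\max\{-1,\;q_{t-1,i}+\hat c_{t,i}(p_t)\}.$$
The *overflow* in round $t$ is $o_t=q_t-q_{t-1}-\hat c_t(p_t)\in[0,1]^m$.

**Potential.** Time is divided into phases. For a phase that starts after round $s$, let $Z_{s,t}(x)=\sum_{r=s+1}^t(\hat f_r(x)-\hat f_r(p_r))$. A dual point $w=(\eta,u)$ consists of a weight for the reward and a vector of weights for the resources. Define
$$G_{s,t}(w)=\log\int_{X_t}\exp\big(\eta Z_{s,t}(x)+\theta\langle u,q_t-Q_t(x)\rangle\big)\,d\mu(x),\qquad \Phi_{s,t}=G_{s,t}-H.$$
Let $\mathsf P^w_{s,t}$ be the probability measure on $X_t$ with density proportional to the integrand. It is log-concave.

In regimes I and II, $u$ ranges over $U=\{u\ge0:\|u\|_1\le1\}$ and is regularized by
$$h(u)=\Lambda\sum_{i\in[m]}\Big[\big(u_i+\tfrac1m\big)\log(1+mu_i)-u_i\Big].$$
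In regime III, $U=\{1\}$ and $h=0$. In all regimes $h\ge0$, and $h(e_i)\le24KL$ for each unit vector $e_i$.

In regime I the dual domain is $\mathcal W=(0,\eta_0]\times U$, and $H(w)=h(u)+\Lambda\log(\eta_0/\eta)$. In the other regimes each phase fixes some $\eta\in(0,\eta_0]$, and we take $\mathcal W=\{\eta\}\times U$ and $H(w)=h(u)$.

> **Algorithm 1.** Set $s=0$. For $t=1,\dots,T$:
> 1. **Guard.** If some stock is below $1$, play $\varnothing$ from now on.
> 2. **Dual decision.** Choose $w_t=(\eta_t,u_t)\in\arg\max_{\mathcal W}\Phi_{s,t-1}$.
> 3. **Primal decision.** Let $p_t$ be the mean of $\mathsf P^{w_t}_{s,t-1}$. If $\mu(X_{t-1})=0$, let $p_t=\varnothing$.
> 4. **Play.** Draw $a_t\sim p_t$ if the round is active, and play $\varnothing$ otherwise.
> 5. **Update.** Compute $Q_t$, $X_t$ and $q_t$. If the phase ends (Section 5), set $s=t$.

The maximum in step 2 exists. Only regime I has a non-compact domain, and there $\Phi_{s,t-1}\to-\infty$ as $\eta\to0$.

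## 4 General guarantees of the template

We analyze Algorithm 1 with the guard removed, and then show that the guard would not have fired. All proofs are in the appendix.

The estimates are optimistic. A feasible mixture therefore survives even if the learner rarely plays its arms, and so does a small neighborhood of it. Part (d) below is the volume argument familiar from universal portfolios [3, 8].

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all intervals $I\subseteq[T]$, all $x\in\Delta$ and all $i\in[m]$.*

*(a) $\sum_I\hat f_t(x)\ge\alpha\sum_If_t(x)-\mathcal E$ and $\sum_I\hat c_{t,i}(x)\le\alpha\sum_Ic_{t,i}(x)+\mathcal E$.*

*(b) $\sum_If_t(a_t)\ge\hat A(I)-2S$ and $\sum_Ic_{t,i}(a_t)\le\sum_I\hat c_{t,i}(p_t)+2S$.*

*(c) $N_T\le2T/R$ and $49\eta_0^2N_T\le M$.*

*(d) If $x$ is feasible up to $t$, then $x\in X_t$, and for all $s\le t$, $\eta\ge0$ and $u\in U$,*
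$$G_{s,t}(\eta,u)\ge\eta\,(Z_{s,t}(x)-1)+\theta\langle u,q_t\rangle-\gamma-KL.$$

We call this the *good event*. The void arm is always feasible, so on the good event $\mu(X_t)>0$ for every $t$.

The central property of the template is that the maximized potential barely grows. Playing the mean of $\mathsf P^{w_t}_{s,t-1}$ cancels the first-order change at $w_t$. The curvature of $H$ dominates that of $G$, and this pays for the change at every other dual point.

**Lemma 2.** *Suppose $\mu(X_{t-1})>0$. In an active round $t$ of a phase that starts after round $s$,*
$$\max_{\mathcal W}\Phi_{s,t}\le\max_{\mathcal W}\Phi_{s,t-1}+49\eta_0^2,$$
*with an additional term $\theta o_t$ in regime III. In an inactive round, $\Phi_{s,t}=\Phi_{s,t-1}$.*

To respect the budget, it suffices to bound the learner's deficit.

**Lemma 3.** *On the good event, if $\theta q_{t,i}\le42M$ for all $t$ and $i$, then no stock ever falls below $1$.*

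## 5 Choosing the weight of the reward

### 5.1 Rewards of either sign

In regime I there is a single phase, and $\eta$ is optimized together with $u$. Suppose the learner has converted resources into a large lead in reward. Then $\eta$ becomes small, so the lead cannot hide a deficit. The difficulty is that the curvature of $G$ in $\eta$ is the variance of a cumulative reward, whose range can be of order $T$. Fact 1 bounds this variance by $O(K/\eta^2)$, which a logarithmic barrier absorbs. A similar variance bound underlies the entropic barrier [6].

**Theorem 1.** *In regime I, Algorithm 1 never lets a stock become negative. With probability at least $1-\delta$, for every $\tau\in[T]$,*
$$\sum_{t\le\tau}f_t(a_t)\ge\frac{B}{200\,C\sqrt K\,L}\,\mathrm{OPT}_\tau-16S.$$

**Remark.** The only multiplicative loss comes from acting in a fraction $\alpha$ of the rounds. This scales gains and losses alike, so the rewards never need to be translated.

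### 5.2 Non-negative rewards

Non-negative rewards allow a better ratio. We summarize the state of all the resources by the scalar
$$\Gamma_t=\max_{u\in U}\Phi_{t,t}(\eta_0,u)-49\eta_0^2N_t.$$
It involves no rewards, because $Z_{t,t}=0$. Let $\kappa=K+4\gamma$.

Each phase has a *level* $k\ge0$ and uses $\eta=2^{-k}\eta_0$. The first phase has level $0$. A phase that starts after round $s$ ends at the first $t>s$ at which one of these rules applies, with ties broken arbitrarily.

- **Up.** If $\eta\hat A((s,t])\ge\kappa$, the next level is $k+1$.
- **Down.** If $k\ge1$ and $\Gamma_t\le3\kappa(k-1)$, the next level is $k-1$.
- **Reset** (regime III only). If $k=0$ and $t$ is the $\lceil D\rceil$-th round of the phase with $o_t>0$, the next level is $0$.

Restarting exponential weights over $\Delta$ would normally cost about $K\log T$ in the potential. Here, every point halfway between a comparator and another survivor earns at least half of the comparator's reward. These points make up a fraction $2^{-(K-1)}$ of the survivors, so a restart costs only $\kappa$. The volume lost to elimination is recorded in $\Gamma_t$ and is paid for once over the whole horizon.

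**Lemma 4.** *In regimes II and III, on the good event, let $I=(s,t]$ be an initial segment of a phase with weight $\eta$. Then for every $x\in X_t$,*
$$\Gamma_t-\Gamma_s\le\eta\Big(\hat A(I)-\frac\alpha2\sum_{r\in I}f_r(x)\Big)+\kappa.$$

Thus $\Gamma$ behaves like the consumption of a single resource. Each additional level requires twice as much reward as the previous one, so at most $O(\log T)$ levels are reached. The reward earned on the way up pays for the reward missed on the way down.

**Theorem 2.** *In regimes II and III, Algorithm 1 never lets a stock become negative. In regime II, with probability at least $1-\delta$, for every $\tau\in[T]$,*
$$\sum_{t\le\tau}f_t(a_t)\ge\frac{B}{10^4\,C\big(L+\sqrt{KL\log(1+m)}\big)}\,\mathrm{OPT}_\tau-O(S).$$
*In regime III, with probability at least $1-\delta$, for every $\tau\in[T]$,*
$$\sum_{t\le\tau}f_t(a_t)\ge\frac{B}{10^4\,CL}\,\mathrm{OPT}_\tau-O\Big(S+\frac TB\sqrt{KT}\Big).$$

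## 6 Lower bounds

Say that an algorithm has *ratio $\mathsf R$ with error $A$* on a class of inputs if its expected reward is at least $\mathrm{OPT}_T/\mathsf R-A$ on each of them.

Our hard instances are markets in which every trade is fair at martingale prices. In expectation, no learner can earn more than the value of its initial stock. A fixed mixture, however, can store $\Theta(K\log T)$ future price moves in the digits of its coordinates. The arms are designed so that this mixture always trades in the right direction.

**Theorem 3.** *Fix $\omega\in(0,1)$, let $T$ be large enough, and let $V=\max\{1,A/B\}$. Consider any algorithm with ratio $\mathsf R$ and error $A$ on the stated class, even one that has unlimited storage and sees $(f_t,c_t)$ before acting. The constants below depend only on $\omega$.*

*(i) For non-negative rewards, if $BV\le T^{1-\omega}$, then $\mathsf R=\Omega(\log T)$.*

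*(ii) For non-negative rewards, if $K\ge3$, $2\le m\le T$ and $K^2CV\le T^{1-\omega}$, then $\mathsf R=\Omega(\sqrt{K\log m\log T})$.*

*(iii) For signed rewards, if $K\ge3$ and $K^2CV\le T^{1-\omega}$, then $\mathsf R=\Omega\big(\frac CB\sqrt K\log T\big)$.*

Part (i) is the lower bound of Immorlica et al. [10]. We include a short proof for our range of parameters.

**Corollary 1.** *Fix $\omega>0$ and let $T$ be large. Suppose $m\le T$ and $\sqrt K\,T^{1/2+\omega}\le B=C\le T^{1-\omega}/K^2$. With errors of the order given in Theorems 1 and 2, the optimal ratio is*
$$\Theta\big(\log T+\sqrt{K\log m\log T}\big)\ \text{ for non-negative rewards},\qquad \Theta\big(\sqrt K\log T\big)\ \text{ for signed rewards}.$$

**Remark.** The baseline only grows with $C$. Hence part (iii) also applies when storage is unlimited, as in [2]. For constant $K\ge3$ and $\max\{A,B\}\le T^{1-2\omega}$, taking $C=T^{1-\omega}/(K^2V)$ gives $\mathsf R=\Omega(T^{\omega})$.

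## 7 Applications and discussion

We return to the two economic models that [2] treats only under stochastic inputs. Assume $C\ge1600S$.

**Inventory management.** Each day a shop may open, pay a supplier for goods, or stay closed. An adversary sets demand, prices and deliveries. This is regime I with $K=3$. Starting from a full store, the shop earns an $\Omega(1/\log T)$ fraction of the best feasible mixture's profit, up to $O(\sqrt T\log T)$. The supplier need not guarantee any delivery. Theorem 1 also covers several goods, several suppliers, and actions that assemble some goods into others.

Suppose instead that the store starts empty and the supplier always delivers at least $\beta>0$. The shop can first fill the store in $\lceil C/\beta\rceil$ rounds. Any feasible mixture remains feasible from a full store on the remaining rounds, so this adds only $O(C/\beta)$ to the error.

**Bilateral trade.** Each day a merchant posts one price to a seller and one to a buyer, whose valuations are adversarial. It chooses among $K$ price pairs, including one that nobody accepts and one that only the seller accepts. Starting with an empty warehouse of size $C$, the merchant fills it in $\lceil C\rceil$ rounds and then runs Algorithm 1. It earns an $\Omega(1/(\sqrt K\log T))$ fraction of the revenue of the best feasible distribution over these pairs, up to $O(C)$.

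**Open questions.** Our guarantees are adversarial only, and we do not claim the stochastic no-regret property of [2]. We have not analyzed the running time of Algorithm 1, which integrates log-concave densities. We also leave open budgets below $\sqrt{KT}$, and baselines that may pause and later resume.

## A Proofs Omitted from Section 4

### Proof of Lemma 1

We use at most $2(m+1)KT^2+2\le5mKT^2$ events. Each fails with probability at most $e^{-L}$, so all hold with probability at least $1-\delta$.

**Part (a).** By linearity it suffices to treat a single arm $a$. Let $\ell_t\in[0,1]$ be either $(1-f_t(a))/2$ or $(1+c_{t,i}(a))/2$. In active rounds let $\tilde\ell_t=\ell_tY_t(a)$.

If $a_t\ne a$, then $\tilde\ell_t=0$. If $a_t=a$, the inequality $e^y\le1/(1-y)$ for $y<1$ gives $e^{\varepsilon\tilde\ell_t}\le1+\varepsilon\ell_t/p_t[a]$. So $e^{\varepsilon(\tilde\ell_t-\ell_t)}$ has conditional mean at most $1$. By Markov's inequality, the sum of $\tilde\ell_t-\ell_t$ over the active rounds of $I$ is at most $L/\varepsilon=S/R$. On those rounds, $\hat f$ therefore underestimates $f$, and $\hat c$ overestimates $c$, by at most $2S/R$ in total.

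By Bernstein's inequality, the sum of a fixed $[-1,1]$-valued sequence over the active rounds of $I$ exceeds $\alpha$ times its sum over $I$ by at most $\sqrt{2\alpha TL}+L$. This is at most $2S/R$, because $\alpha\le1/(200R)$ and $R\le2KL\le\sqrt{KT}$. Applying it to $-f_t(a)$ and to $c_{t,i}(a)$ proves (a).

**Parts (b) and (c).** Adapted variables in $[0,1]$ with conditional means at most $b$ have sum at most $2bT+L$, except with probability $e^{-L}$. This follows from $e^y\le1+2y$ on $[0,1]$ and Markov's inequality.

Let $\xi_t=1-Y_t(p_t)=\varepsilon/(p_t[a_t]+\varepsilon)$ in active rounds, and $\xi_t=0$ otherwise. Its conditional mean is at most $\alpha\varepsilon K$, so $\sum_t\xi_t\le2\alpha\varepsilon KT+L\le S$. In every round,
$$f_t(a_t)\ge\hat f_t(p_t)-2\xi_t,\qquad c_{t,i}(a_t)\le\hat c_{t,i}(p_t)+2\xi_t,$$
where inactive rounds use Assumption 1. This proves (b).

Similarly, $N_T\le2\alpha T+L\le2T/R$. Hence $49\eta_0^2N_T\le7\gamma^2R/(KL^2)\le7M/L\le M$.

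**Part (d).** By (a) and (2), $Q_{r,i}(x)\le\alpha C+\mathcal E\le D-1$ for all $r\le t$. Since $\varepsilon\ge1/T$, each $Q_{r,i}$ is at most $2T^2$ on $\Delta$, and $Z_{s,t}$ varies by at most $2T^2$ over $\Delta$.

Let $\nu=1/(2T^2)$. By convexity, the set $(1-\nu)x+\nu\Delta$ lies in $X_t$, and $Z_{s,t}\ge Z_{s,t}(x)-1$ on it. Its measure is $\nu^{K-1}\ge e^{-KL}$. Restrict the integral to this set and use $\theta\langle u,Q_t\rangle\le\theta D=\gamma$. ∎

### Proof of Lemma 2

An inactive round changes nothing, so let $t$ be active. Write $G$, $Z$, $Q$ and $\mathsf P^w$ for the objects at time $t-1$, and let $\mathsf P=\mathsf P^{w_t}$. Fix $w=(\eta,u)\in\mathcal W$. Define
$$d_G=G(w)-G(w_t)-\langle\nabla G(w_t),w-w_t\rangle,$$
and define $d_H$ in the same way. In regime III the domain is a single point, so $d_G=d_H=0$.

**Part 1: curvature.** Consider regimes I and II. Take a point $(\eta',u')\in\mathcal W$ and a direction $(b,v)$ within $\mathcal W$, so that $b=0$ in regime II. The second derivative of $G$ in this direction is the variance of $bZ-\theta\langle v,Q\rangle$ under $\mathsf P^{(\eta',u')}$.

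Since $Q\in[0,D]^m$ on $X_{t-1}$, the standard deviation of $\theta\langle v,Q\rangle$ is at most $\gamma\|v\|_1/2$. By Fact 1, that of $\eta'Z-\theta\langle u',Q\rangle$ is at most $\sqrt K\le\gamma$. By the triangle inequality, that of $Z$ is at most $3\gamma/(2\eta')$. So the second derivative of $G$ is at most
$$\gamma^2\Big(\frac{3|b|}{2\eta'}+\frac{\|v\|_1}2\Big)^2\le3\gamma^2\Big(\frac{b^2}{\eta'^2}+\frac{\|v\|_1^2}2\Big).$$
By Cauchy–Schwarz, the second derivative of $H$ satisfies
$$\Lambda\Big(\frac{b^2}{\eta'^2}+\sum_i\frac{v_i^2}{u'_i+1/m}\Big)\ge12\gamma^2\Big(\frac{b^2}{\eta'^2}+\frac{\|v\|_1^2}2\Big).$$
Integrating along the segment from $w_t$ to $w$ gives
$$d_G\le d_H/4,\qquad d_H\ge3\gamma^2\|u-u_t\|_1^2\ge2\|u-u_t\|_1^2.\tag{3}$$
In all regimes, first-order optimality of $w_t$ gives
$$\Phi_{s,t-1}(w)\le\Phi_{s,t-1}(w_t)+d_G-d_H.\tag{4}$$

**Part 2: the new round.** We have $X_t\subseteq X_{t-1}$ and $Q_t\ge Q_{t-1}+\hat c_t$. So the exponent at $x$ increases by at most $z\,(Y_t(p_t)-Y_t(x))+\theta\langle u,o_t\rangle$, where
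$$z=\eta(1-f_t(a_t))+\theta\sum_iu_i(1+c_{t,i}(a_t))\in[0,4\eta_0].$$
Let $\psi=1-e^{-zY_t}\ge0$. Using $\log(1-y)\le-y$,
$$G_{s,t}(w)-G(w)\le\theta\langle u,o_t\rangle+zY_t(p_t)-\mathbb E_{\mathsf P^w}\psi.$$

Let $\varrho=d\mathsf P^w/d\mathsf P$. Since $\varrho\ge1+2(\sqrt\varrho-1)$,
$$\mathbb E_{\mathsf P^w}\psi\ \ge\ \mathbb E_{\mathsf P}\psi+2\,\mathbb E_{\mathsf P}[\psi(\sqrt\varrho-1)]\ \ge\ \mathbb E_{\mathsf P}\psi-\mathbb E_{\mathsf P}\psi^2-\mathbb E_{\mathsf P}(\sqrt\varrho-1)^2.$$
The last expectation equals $2-2\,\mathbb E_{\mathsf P}\sqrt\varrho$, which is at most $-\mathbb E_{\mathsf P}\log\varrho=d_G$.

Next, $zY_t-z^2Y_t^2/2\le\psi\le zY_t$. Since $p_t$ is the mean of $\mathsf P$, we have $\mathbb E_{\mathsf P}Y_t=Y_t(p_t)\le1$, and Fact 2 gives $\mathbb E_{\mathsf P}Y_t^2\le2$. Therefore
$$G_{s,t}(w)-G(w)\le\theta\langle u,o_t\rangle+3z^2+d_G.\tag{5}$$

**Concluding.** Combining (3), (4) and (5),
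$$\Phi_{s,t}(w)\le\Phi_{s,t-1}(w_t)+48\eta_0^2+\theta\langle u,o_t\rangle-\|u-u_t\|_1^2.$$
This proves the claim in regime III.

In the other regimes, suppose $o_{t,i}>0$. Then $q_{t-1,i}<0$, because $\hat c_{t,i}(p_t)\ge-1$. Throughout $\mathcal W$, the derivative of $\Phi_{s,t-1}$ in $u_i$ is then
$$\theta\,(q_{t-1,i}-\mathbb E\,Q_i)-\Lambda\log(1+mu_i)<0,$$
so $u_{t,i}=0$. Thus $\langle u_t,o_t\rangle=0$, and
$$\theta\langle u,o_t\rangle\le\theta\|u-u_t\|_1\le\eta_0^2+\|u-u_t\|_1^2.\qquad∎$$

### Proof of Lemma 3

The hypothesis gives $q_{t,i}\le42RD=0.42B$. For an interval $I$ ending at $t$, the recursion for $q$ gives $\sum_{r\in I}\hat c_{r,i}(p_r)\le q_{t,i}+1$. By Lemma 1(b), the learner's true cost on $I$ is at most $0.42B+1+2S\le B-1$. Unrolling (1) and using $C\ge B$ shows that every stock is at least $1$. ∎

## B Proofs Omitted from Section 5

The guard keeps all stocks non-negative, since costs are at most $1$ and $\varnothing$ consumes nothing. For the reward bounds we work on the good event of the unguarded algorithm and verify the hypothesis of Lemma 3. The guarded and unguarded runs then coincide.

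### Proof of Theorem 1

We have $\Phi_{0,0}\le0$ on $\mathcal W$. By Lemmas 2 and 1(c), $\Phi_{0,t}(w)\le M$ for all $t$ and all $w\in\mathcal W$. We evaluate this at two dual points.

**Part 1: resources.** Take $w=(\eta_0/T,e_i)$, for which $H(w)\le36KL$. By Lemma 1(a) and $\hat f_r(p_r)\le1$, we have $Z_{0,t}(\varnothing)\ge-\mathcal E-T$. Hence $(\eta_0/T)(Z_{0,t}(\varnothing)-1)\ge-3\gamma$. Lemma 1(d) with $x=\varnothing$ gives
$$\theta q_{t,i}\le M+36KL+4\gamma+KL\le42M.$$

**Part 2: reward.** Take $w=(\eta_0,0)$, for which $H(w)=0$, and let $x$ attain $\mathrm{OPT}_\tau$. Lemma 1(d) gives $Z_{0,\tau}(x)\le1+3M/\eta_0=1+12S$. By Lemma 1(a) and (b),
$$\sum_{t\le\tau}f_t(a_t)\ge\alpha\,\mathrm{OPT}_\tau-\mathcal E-1-14S\ge\alpha\,\mathrm{OPT}_\tau-16S.\qquad∎$$

### Proof of Lemma 4

**Part 1: upper bound on the potential.** In regime III,
$$o_r>0\ \text{ implies }\ q_r=-1\ \text{ and hence }\ \Gamma_r\le0.\tag{6}$$
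So a phase of positive level ends no later than its first overflow. By the reset rule, a phase of level $0$ has at most $\lceil D\rceil$ overflows. The additional terms of Lemma 2 thus total at most $\theta\lceil D\rceil\le2\gamma$ per phase. In both regimes we obtain
$$\max_{u\in U}\Phi_{s,t}(\eta,u)-49\eta_0^2N_t\le\Gamma_s+2\gamma.\tag{7}$$

**Part 2: lower bound on the potential.** The map $y\mapsto y'=(x+y)/2$ sends $X_t$ into itself and scales $\mu$ by $2^{-(K-1)}$. Rewards are non-negative, so Lemma 1(a) gives
$$Z_{s,t}(y')\ge\frac\alpha2\sum_{r\in I}f_r(x)-\mathcal E-\hat A(I).$$
Also, $\theta\langle u,Q_t(y')\rangle\le\gamma\le\gamma+\theta\langle u,Q_t(y)\rangle$ for each $u\in U$. Restrict the integral to the image of the map, change variables, and use $\eta\mathcal E\le\gamma$. This yields
$$G_{s,t}(\eta,u)\ge G_{t,t}(\eta_0,u)+\eta\Big(\frac\alpha2\sum_{r\in I}f_r(x)-\hat A(I)\Big)-2\gamma-K.$$
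Subtract $h(u)$, maximize over $u$, and compare with (7). ∎

### Proof of Theorem 2

Here $\hat f_t(p_t)\in[0,1]$ for all $t$. By (2), $\eta_0\le\kappa\le5M/L$.

**Part 1: resources.** On an initial segment $I=(s,t]$ of a phase, the up rule ensures $\eta\hat A(I)\le\kappa+\eta\le2\kappa$. Lemma 4 with $x=\varnothing$ gives
$$\Gamma_t-\Gamma_s\le3\kappa.\tag{8}$$

We claim that every phase of level $k$ starts with $\Gamma_s\le3\kappa k$. This holds initially, since $\Gamma_0\le0$. It is preserved by an up move because of (8), by a down move by definition, and by a reset because of (6).

Moving up from level $k$ requires $2^{-k}\eta_0T\ge\kappa$, and hence $k\le\log_2T$. Therefore $\Gamma_t\le3\kappa(\log_2T+2)\le3\kappa L\le15M$ at all times. In the other direction, Lemma 1(c) and (d) with $x=\varnothing$ and $u=e_i$ give
$$\Gamma_t\ge\theta q_{t,i}-\gamma-KL-24KL-M\ge\theta q_{t,i}-27M.$$
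So $\theta q_{t,i}\le42M$, as Lemma 3 requires. Since $q_{t,i}\ge-1$, we also have $\Gamma_t\ge-28M$.

**Part 2: reward.** Let $x$ attain $\mathrm{OPT}_\tau$, so that $x\in X_t$ for all $t\le\tau$. Partition $[\tau]$ into phases, truncating the last one. For a phase $I$, let $\eta_I$ be its weight and let $F(I)=\frac\alpha2\sum_{r\in I}f_r(x)$.

Let $I=(s,t]$ have level $k\ge1$. If $t-1>s$, the down rule did not apply at $t-1$, so $\Gamma_{t-1}>3\kappa(k-1)\ge\Gamma_s-3\kappa$. Lemma 4 then gives $F((s,t-1])\le\hat A(I)+4\kappa/\eta_I$. This bound is trivial if $t-1=s$. Round $t$ adds at most $1\le\kappa/\eta_I$, so
$$F(I)\le\hat A(I)+5\kappa/\eta_I.$$

For a phase of level $0$, Lemma 4 gives
$$F(I)\le\hat A(I)+(\kappa+\Gamma_s-\Gamma_t)/\eta_0.$$
Over all phases, the differences $\Gamma_s-\Gamma_t$ sum to $\Gamma_0-\Gamma_\tau\le28M$. By (8), their sum over the phases of level $0$ is therefore at most $28M$, plus $3\kappa$ for each phase of positive level. Adding up, and using $\eta_I\le\eta_0$,
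$$\frac\alpha2\,\mathrm{OPT}_\tau\le\hat A([\tau])+\frac{28M}{\eta_0}+8\sum_I\frac\kappa{\eta_I}.\tag{9}$$

**Concluding.** We charge the last sum to the phases that end with an up move. Such a phase $J$, of level $k$, has $\hat A(J)\ge\kappa/\eta_J$. Charge to it the next phase, whose term is $2\kappa/\eta_J$. Also charge to it the phase that begins with the first later return to level $k$, if there is one, whose term is $\kappa/\eta_J$.

This covers every phase except the first and those that follow a reset. If there are $n_0$ resets, then
$$\sum_I\frac\kappa{\eta_I}\le3\hat A([\tau])+(1+n_0)\frac\kappa{\eta_0}.$$
Since $\kappa\le M$ and $M/\eta_0=4S$, inequality (9) becomes
$$\hat A([\tau])\ge\frac\alpha{50}\,\mathrm{OPT}_\tau-O\Big(S+\frac{n_0\kappa}{\eta_0}\Big).$$
In regime II, $n_0=0$. In regime III, $n_0\le N_T/D$ and $\kappa/\eta_0=5\mathcal E$, so $n_0\kappa/\eta_0=O(T\sqrt{KT}/B)$. Lemma 1(b) completes the proof. ∎

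## C Proofs Omitted from Section 6

### Proof of Theorem 3

**Fair prices.** Each construction draws a random input before play starts. It comes with a filtration to which the inputs are adapted, and a bounded martingale of prices $\lambda_t\in\mathbb R^m_{\ge0}$ such that
$$\|\lambda_1\|_1=V,\qquad f_t(a)=\langle\lambda_t,c_t(a)\rangle\ \text{ for all }t\text{ and }a.$$

Add the learner's independent randomness to the filtration. Let $b_t=B\mathbf 1-\sum_{r\le t}c_r(a_r)$, which is non-negative whatever the learner's storage. With $\lambda_0=\lambda_1$, the martingale property gives
$$\mathbb E\langle\lambda_t,b_t\rangle=\mathbb E\langle\lambda_{t-1},b_{t-1}\rangle-\mathbb Ef_t(a_t).$$
So the learner's expected reward is at most $BV$. Since $A\le BV$,
$$\mathsf R\ge\frac{\mathbb E\,\mathrm{OPT}_T}{2BV}.\tag{10}$$

Let $n=\lfloor(\omega/3)\log T\rfloor$. A *transaction* specifies a total reward and total costs for each arm, and spreads them evenly over a block of rounds. Prices change only between transactions. The void arm always has zero reward and cost, and all unspecified rewards and costs are zero.

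In part (i) we use at most $n$ blocks of length $\lceil4^nBV\rceil$. In parts (ii) and (iii) we use at most $3nK$ blocks of length $\lceil4\cdot11^nKCV\rceil$. For large $T$, the hypotheses ensure that these blocks fit in $T$ rounds. Every total below is at most the block length in absolute value, so all inputs lie in $[-1,1]$.

**Part (i).** There are stages $k=0,\dots,n-1$, each a single transaction. In stage $k$, resource $1$ has price $2^kV$, and each non-void arm consumes $2^kB$ units and earns $4^kBV$. Between stages, a fair coin either doubles the price or sets it to zero and ends the game.

Stage $k$ is the last with probability at least $2^{-k-1}$. In that case the mixture with total weight $2^{-k-1}$ on non-void arms is feasible, and earns at least $2^{k-1}BV$. Hence $\mathbb E\,\mathrm{OPT}_T\ge nBV/4$, and (10) gives $\mathsf R\ge n/8$.

**A mixture that predicts signs.** Let $d=K-2$ and label the non-void arms $0,1,\dots,d$. There are $nd$ *steps* $(k,j)\in[n]\times[d]$, in lexicographic order. Each has an independent uniform sign $\sigma_{k,j}$. Let
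$$z_j=\sum_{k\le n}\sigma_{k,j}4^{-k}\in[-\tfrac13,\tfrac13].$$
Let $x^*$ put weight $(\frac12+z_j)/d$ on each arm $j\in[d]$, and the remaining weight on arm $0$. In step $(k,j)$, define for each non-void arm
$$g(a)=4^k\Big(d\,\mathbf 1[a=j]-\frac12-\sum_{k'<k}\sigma_{k',j}4^{-k'}\Big).$$
This depends only on earlier signs, and $|g(a)|\le d\,4^n$. Moreover, $g(x^*)=\sum_{k'\ge k}\sigma_{k',j}4^{k-k'}$. Writing $\sigma$ for the sign of the current step, we get
$$\sigma\,g(x^*)\in[\tfrac23,\tfrac43].\tag{11}$$
Each sign is revealed after the first transaction of its step. In a step that is not *live*, as defined below, all transactions are zero and prices do not move.

**Part (ii).** Let
$$J=\min\{\lfloor\log_2m\rfloor,n\},\qquad N=d\lfloor n/J\rfloor,\qquad \zeta=\frac1{4\lceil\sqrt N\rceil}.$$
We use $J$ stages of $N$ steps each. Initially, $2^J$ resources are *in play*. Resources that are not in play have price zero.

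A stage splits the resources in play into halves $P_+$ and $P_-$. It spreads a total price of $\pi V$ evenly over $P_+$, and $(1-\pi)V$ evenly over $P_-$, starting from $\pi=\frac12$. A step is live if $0<\pi<1$. With $y(a)=Bg(a)/8$, a live step consists of three transactions for each non-void arm.

1. The arm costs $-(1-\pi)y(a)$ on each resource of $P_+$ and $\pi y(a)$ on each resource of $P_-$. Then $\pi$ moves to $\pi'=\pi+\zeta\sigma$.
2. The arm costs $(1-\pi')y(a)$ on each resource of $P_+$ and $-\pi'y(a)$ on each resource of $P_-$.
3. The arm costs $\zeta B/12$ on each resource in play, and earns $V\zeta B/12$.

Since $\frac12$ is a multiple of $\zeta$, the share $\pi$ stays in $[0,1]$. At the end of the stage, $P_+$ alone remains in play with probability $\pi$, and otherwise $P_-$ does. The total price $V$ is then spread evenly over the remaining half. The prices form a martingale, every transaction is fair, and all rewards are non-negative.

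For $x^*$, the first two transactions together cost $-\zeta\sigma y(x^*)$ on each resource in play. By (11) this is at most $-\zeta B/12$, so every complete step has non-positive cost. Any part of a step costs at most $2|y(x^*)|+B/12<B/2$. Every interval therefore costs at most $B$, and $x^*$ is feasible.

By Chebyshev's inequality, $\pi$ is absorbed during a given stage with probability at most $4N\zeta^2\le\frac14$. Hence
$$\mathbb E\,\mathrm{OPT}_T\ge J\cdot\frac{3N}4\cdot\frac{\zeta BV}{12}\ge\frac{J\sqrt N\,BV}{128}\ge\frac{\sqrt{dnJ/2}\;BV}{128}.$$
We have $d\ge K/3$, and $J=\Omega(\log m)$ because $m\le T$. Now (10) proves (ii).

**Part (iii).** Use one resource, with a scalar price $P$ that starts at $V$. A step is live if $P\le2e^nV$. With $y(a)=\frac{3C}8\big(g(a)+\frac43\big)$, a live step consists of two transactions for each non-void arm.

1. The arm buys $y(a)$ units, with cost $-y(a)$ and reward $-Py(a)$. Then the price moves to $P'=P(1+\sigma/\sqrt d)$.
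2. The arm sells them, with cost $y(a)$ and reward $P'y(a)$.

The price is a non-negative martingale bounded by $4e^nV$, and $|y(a)|\le Cd\,4^n$. By (11), $y(x^*)\in[0,C]$. So the cost of $x^*$ is non-positive on every prefix and at most $C$ on every interval, and $x^*$ is feasible.

In a live step, $x^*$ earns $P\sigma y(x^*)/\sqrt d$. The sign $\sigma$ is independent of $P$, so the constant term of $y$ contributes zero in expectation. By (11), the expected reward of the step is at least
$$\frac C{4\sqrt d}\,\mathbb E\big[P\,\mathbf 1\{\text{live}\}\big].$$
We have $\mathbb EP=V$ and $\mathbb EP^2\le(1+1/d)^{nd}V^2\le e^nV^2$. Thus
$$\mathbb E\big[P\,\mathbf 1\{\text{not live}\}\big]\le\frac{\mathbb EP^2}{2e^nV}\le\frac V2.$$
Summing over the $nd$ steps gives $\mathbb E\,\mathrm{OPT}_T\ge n\sqrt d\,CV/8$. By (10), $\mathsf R\ge n\sqrt d\,C/(16B)$. ∎

### Proof of Corollary 1

Take $\delta=1/T$. Then $L=\Theta(\log T)$ and $S=o(B)$, so Theorems 1 and 2 apply. The failure event changes the expected reward by $O(1)$, which gives the upper bounds.

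In regimes I and II the error is at most $B$ for large $T$. Hence $V=1$, and Theorem 3 gives the matching lower bounds. When $K=2$, part (i) alone suffices. In regime III the error is $O(T^{1-\omega})$, and part (i) applies with $\omega/2$ in place of $\omega$. ∎
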